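# Ballistic Microstructures with an Arbitrary Symmetry Group: Ten Classes of Two-Terminal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the random $S$-matrix model of a chaotic two-terminal cavity, with ideal leads and no direct processes, for every group of unitary and antiunitary symmetries that preserve or exchange the terminals. The conductance is a weighted sum of independent contributions, each from one of exactly ten classes. For each class and all channel numbers we give the law of the transmission eigenvalues, the mean and variance of the conductance, and the singularities of its density. For a finite group $G$ the variance obeys the sharp bound $|G|/8$. For wide leads of equal width, under a condition on the traces of the symmetry operators, the conductance becomes Gaussian with variance $|G|/16$. The weak-localization correction is then given by a signed count of the antiunitary involutions in $G$.

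---

Interference corrections to the conductance of a chaotic cavity depend on little besides its symmetries. Without spatial symmetry they are described by Dyson's three circular ensembles (CUE, COE, CSE) [1,2]. A spatial symmetry splits the scattering matrix into blocks. If it exchanges source and drain, however, the current mixes these blocks, and Dyson's three cases no longer exhaust the possible conductance statistics.

Baranger and Mello [3] solved this problem for spinless particles with up-down (UD), left-right (LR) and four-fold (4F) reflection symmetry, with and without a magnetic field $B$. They found the mean and variance of the transmission $T$, and its density for one or two channels per lead. Ensembles with two independent parity blocks were studied further in Refs. [4,5]. Kopp, Schomerus and Rotter obtained their joint eigenvalue densities [6], and Ref. [7] gives the conductance density in the symplectic case for one or two channels. For subgroups of the four-fold group, Whitney, Schomerus and Kopp showed semiclassically that each independent symmetry doubles the variance and that the corrections to the mean add [8]; see also Ref. [9]. General finite groups have been treated for the spectra of closed systems [10].

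Here we treat transport for an arbitrary group, allowing spin, magnetic symmetries and irreducible representations of any dimension. Exactly ten elementary ensembles occur. Seven appear in Refs. [2–7]. We have not found the other three (C, CI and DIII below) in the literature on symmetric cavities, although one of them describes an ordinary mirror in the presence of spin-orbit scattering. The classification leads to bounds valid at all channel numbers and to a closed formula for wide leads.

The method of classification, and the names of the classes, are borrowed from the tenfold way for Hamiltonians [11]. No superconductivity is involved: exchange of the terminals supplies the additional grading. All our statements concern the invariant ensemble, and we do not derive that ensemble from the dynamics of a billiard.

***Symmetry constraints on $S$—*** Let $V=V_L\oplus V_R$ be the space of channel amplitudes, with $N_L$ and $N_R$ channels including spin. A terminal may consist of several leads. As in Ref. [3], incoming and outgoing amplitudes are labeled by the same space. We write
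$$
S=\begin{pmatrix}r&t'\\ t&r'\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad T=\operatorname{tr}tt^\dagger .
$$

A *symmetry group* is a group $G$ of unitary and antiunitary operators on $V$ such that
$$
gZg^{-1}=c(g)Z,\qquad c(g)=\pm1 .
$$
We include all phase factors in $G$, so that projective representations are covered. Orders and sums over group elements are always taken modulo phases. Let $H$ be the unitary subgroup, and let $\theta$ be a fixed antiunitary element if there is one. The allowed matrices are the unitary $S$ with
$$
hSh^{-1}=S\quad(h\in H),\qquad \theta S\theta^{-1}=S^{-1}. \tag{1}
$$

Decompose $V=\bigoplus_\rho E_\rho\otimes M_\rho$, where the $E_\rho$ are inequivalent irreducible representations of $H$, of dimension $d_\rho$. The operators commuting with $H$ form the algebra $\mathcal A=\bigoplus_\rho \operatorname{End}M_\rho$. Since $Z$ and $\theta$ normalize $H$, the maps
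$$
\zeta(X)=ZXZ,\qquad \vartheta(X)=\theta X\theta^{-1}
$$
preserve $\mathcal A$ and permute its summands. They are commuting involutions of $\mathcal A$, because $\theta^2\in H$ and $\theta Z=\pm Z\theta$.

***Invariant measure and its ten classes—*** Let $U$ be Haar distributed in the unitary group of $\mathcal A$. The ensemble is $S=U$ if $G=H$, and
$$
S=\vartheta(U)^{-1}U \tag{2}
$$
otherwise. Every solution of Eq. (1) has the form (2). Indeed, $\theta$ preserves each eigenspace of $S$, so one may take $U=S^{1/2}$. Hence (2) is the unique probability measure invariant under $S\to\vartheta(U)^{-1}SU$. For reflection groups it is the measure of Ref. [3].

**Theorem 1.** *For every symmetry group $G$, the nonzero transmission eigenvalues are those of statistically independent elementary cavities $\alpha$ from Table I, with the eigenvalues of $\alpha$ repeated $\ell_\alpha$ times. In particular,*
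$$
T=\sum_\alpha \ell_\alpha T_\alpha . \tag{3}
$$
*The labels $\alpha$ are the orbits of $\zeta$ and $\vartheta$ on the representations $\rho$. The weight is $\ell_\alpha=d_\rho|\alpha|$ if $\zeta$ fixes $\rho\in\alpha$, and $\ell_\alpha=d_\rho|\alpha|/2$ otherwise. All ten classes occur.*

**Table I.** The elementary cavities. Each is itself the ensemble of a group of order $\gamma$. The signs $\epsilon_0$ and $\epsilon_1$ are the squares of its terminal-preserving and terminal-exchanging antiunitary symmetries, with 0 if absent. We put $m=p+q$ and $J=\left(\begin{smallmatrix}0&1\\ \epsilon_1&0\end{smallmatrix}\right)$. In the last five rows $r'=r$, $t'=t$ and $S_\pm=r\pm t$. Sizes are complex dimensions, and are even in AII, CII and DIII.

| Class | $\epsilon_0,\epsilon_1$ | $\gamma$ | Channels | Ensemble |
|---|---|---|---|---|
| A | $0,0$ | 1 | $p,q$ | CUE($m$) |
| AI | $+,0$ | 2 | $p,q$ | COE($m$) |
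| AII | $-,0$ | 2 | $p,q$ | CSE($m$) |
| D | $0,+$ | 2 | $n,n$ | $JS=U^TJU$, $U\in$ CUE($2n$) |
| C | $0,-$ | 2 | $n,n$ | $JS=U^TJU$, $U\in$ CUE($2n$) |
| AIII | $0,0$ | 2 | $n,n$ | $S_\pm$ independent CUE($n$) |
| BDI | $+,+$ | 4 | $n,n$ | $S_\pm$ independent COE($n$) |
| CII | $-,-$ | 4 | $n,n$ | $S_\pm$ independent CSE($n$) |
| CI | $+,-$ | 4 | $n,n$ | $S_+\in$ CUE($n$), $S_-$ its transpose |
| DIII | $-,+$ | 4 | $n,n$ | $S_+\in$ CUE($n$), $S_-$ its quaternion dual |

*Proof.* The operator $Z$ need not lie in $\mathcal A$, but $Q=\zeta(S)^{-1}S$ does. Unitarity of $S$ gives
$$
R\equiv\tfrac14(2-Q-Q^{-1})=t^\dagger t\oplus t'^\dagger t' . \tag{4}
$$
Thus the nonzero spectrum of $R$ consists of two copies of the nonzero transmission eigenvalues. One has $\zeta(R)=R$ and $\vartheta(R)=SRS^{-1}$, so the components $R_\rho$ are isospectral along an orbit. The dimension $d_\rho$ is also constant along an orbit. Different orbits involve different components of $U$ and are therefore independent.

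If $\vartheta$ is absent or moves $\rho$, then $S_\rho$ is Haar distributed. If $\vartheta$ fixes $\rho$, it acts on $\operatorname{End}M_\rho$ as conjugation by an antiunitary $\theta_\rho$ with $\theta_\rho^2=\pm1$. By Eq. (2), $S_\rho$ then belongs to the COE or the CSE, respectively.

First, suppose that $\zeta$ fixes $\rho$. It acts as conjugation by a Hermitian involution $Z_\rho$, of signature $(p,q)$ say. Then $R_\rho$ is the operator (4) for the cavity $(M_\rho,Z_\rho,S_\rho)$, and its spectrum occurs $d_\rho|\alpha|$ times in $R$. If $\vartheta$ fixes $\rho$, commutation of $\zeta$ and $\vartheta$ forces $\theta_\rho Z_\rho=\pm Z_\rho\theta_\rho$. There are three cases.

- If $\vartheta$ is absent or moves $\rho$, the class is A.
- If $\theta_\rho$ commutes with $Z_\rho$, the class is AI or AII.
- If they anticommute, $\theta_\rho$ exchanges the eigenspaces of $Z_\rho$. In a suitable basis it is $J$ times complex conjugation, and Eq. (2) gives D or C.

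Second, suppose that $\zeta$ sends $\rho$ to $\rho'\ne\rho$. Identify the two summands by means of $\zeta$, and call the two components of $S$ $S_\pm$. The components of $Q$ are then $S_-^{-1}S_+$ and its inverse, exactly as for a cavity with $r\pm t=S_\pm$. This pair of spectra occurs $d_\rho|\alpha|/2$ times. Again there are three cases.

- If $\vartheta$ is absent or moves the pair $\{\rho,\rho'\}$, the class is AIII.
- If $\vartheta$ fixes $\rho$, it acts on both summands by the same $\theta_\rho$. The class is BDI or CII.
- If $\vartheta$ exchanges $\rho$ and $\rho'$, then $\zeta\vartheta$ acts on both by an antiunitary $\theta_\rho$, of square $\epsilon_0$. Equation (1) becomes $S_-=\theta_\rho S_+^{-1}\theta_\rho^{-1}$. The class is CI or DIII.

Finally, each row is realized by a group of order $\gamma$. For the first five rows use $\theta_\rho$, if present. For the last five use the exchange operator $\operatorname{diag}(1,-1)$ in the parity basis, together with $\theta_\rho\oplus\theta_\rho$ for BDI and CII, or $Z(\theta_\rho\oplus\theta_\rho)$ for CI and DIII. ∎

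***Transmission eigenvalues—*** Two laws suffice for all ten classes. They are the Jacobi law and the folded circular law:
$$
\prod_{j=1}^k T_j^{a-1}(1-T_j)^{b-1}\prod_{i<j}|T_i-T_j|^\beta ,\qquad 0<T_j<1, \tag{J}
$$
$$
\prod_{1\le i<j\le k}|e^{i\varphi_i}-e^{i\varphi_j}|^\beta,\qquad T_j=\sin^2(\varphi_j/2). \tag{F}
$$

**Theorem 2.** *Apart from zeros, the transmission eigenvalues of an elementary cavity are $k$ numbers $T_j$, each of multiplicity $\mu$, distributed as in Table II.*

**Table II.** Eigenvalue laws. Entries in brackets apply to odd $n$. The last column is $\lambda=a+b+\beta(k-1)$ for (J) and $\lambda=1+\beta(k-1)/2$ for (F).

| Class | Law | $\beta$ | $\mu$ | $k$ | $a$ | $b$ | $\lambda$ |
|---|---|---|---|---|---|---|---|
| A | J | 2 | 1 | $\min(p,q)$ | $\lvert p-q\rvert+1$ | 1 | $m$ |
| AI | J | 1 | 1 | $\min(p,q)$ | $(\lvert p-q\rvert+1)/2$ | 1 | $(m+1)/2$ |
| AII | J | 4 | 2 | $\min(p,q)/2$ | $\lvert p-q\rvert+2$ | 1 | $m-1$ |
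| D | J | 1 | 1 | $n$ | 1 | 1/2 | $n+1/2$ |
| C | J | 4 | 2 | $\lfloor n/2\rfloor$ | 1 [3] | 2 | $2n-1$ |
| AIII | F | 2 | 1 | $n$ | | | $n$ |
| BDI | F | 1 | 1 | $n$ | | | $(n+1)/2$ |
| CII | F | 4 | 2 | $n/2$ | | | $n-1$ |
| CI | J | 2 | 2 | $\lfloor n/2\rfloor$ | 1/2 [3/2] | 3/2 | $n$ |
| DIII | J | 2 | 2 | $n/2$ | 3/2 | 1/2 | $n$ |

Jacobi laws are known to arise from pairs of involutions of a compact group, and from twisted conjugacy classes [12]. We give direct proofs for the cases needed here.

*Proof.* Rows A, AI and AII are the standard results [2]. In AIII, BDI and CII, invariance of the measure of $S_+$ shows that $S_-^{-1}S_+$ has the eigenphases of a single circular ensemble [5,6], which is (F).

In D and C, $t$ is the $n\times n$ corner of $U^TJU$. This is a uniformly distributed symmetric or antisymmetric unitary matrix. Its corners, of even size in the antisymmetric case, have the singular values of a reflection block in AI or AII. This gives D, and C for even $n$, by the substitution $T_j\to1-T_j$.

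For class C with $n=2k+1$, write
$$
t=\begin{pmatrix}t_0&v\\-v^T&0\end{pmatrix},\qquad \Omega=1-t_0t_0^\dagger .
$$
We use Hua's polar formula [13]. In terms of the $k$ distinct nonzero squared singular values $x_j$, Lebesgue measure on complex antisymmetric matrices has density $\prod_{i<j}(x_i-x_j)^4$ in size $2k$. In size $2k+1$ there is an extra factor $\prod_j x_j^2$. Row AII with $(p,q)=(2k,2k+2)$ thus shows that $t_0$ has density $(\det\Omega)^{3/2}$.

Now consider the trial density $\det(1-tt^\dagger)^{1/2}$ on antisymmetric contractions. The matrix $\Omega^{-1}t_0$ is antisymmetric, so $v^\dagger\Omega^{-1}t_0\bar v=0$. Taking a Schur complement then gives
$$
\det(1-tt^\dagger)=(1-v^\dagger\Omega^{-1}v)^2\det\Omega ,
$$
on the domain $\Omega>0$, $v^\dagger\Omega^{-1}v<1$. Integration over $v$ supplies a factor $\det\Omega$. The trial density therefore has the correct marginal $(\det\Omega)^{3/2}$.

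Both the true and the trial law are invariant under unitary congruence. Every antisymmetric $X$ of odd size is unitarily congruent to one whose last row and column vanish. Hence the marginal of $t_0$ determines $\langle\exp(i\operatorname{Re}\operatorname{tr}X^\dagger t)\rangle$, and the two laws coincide. Hua's formula gives $a=3$, $b=2$.

In CI and DIII,
$$
S_-^{-1}S_+=\epsilon_0(\theta_\rho S_+)^2=\epsilon_0W\bar W
$$
with $W$ Haar distributed in $U(n)$. Let $\kappa$ be a partition with at most $n$ parts, $s_\kappa$ its Schur function and $\pi$ the corresponding representation. Since $\pi$ is cut out of a tensor power by a real Young symmetrizer, it has an orthonormal basis in which $\pi(\bar W)=\overline{\pi(W)}$. Schur orthogonality gives
$$
\langle s_\kappa(W\bar W)\rangle=\sum_{i,j}\langle\pi_{ij}\overline{\pi_{ji}}\rangle=1 . \tag{5}
$$

Let $O$ be uniform among the orthogonal matrices of size $n+1$ and determinant $-1$. Let $x$ denote its spectrum with one eigenvalue $-1$ removed. The Cauchy identity and Pieri's rule give
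$$
s_\kappa(x)=\sum_\eta s_\eta(O),\qquad \kappa_i-\eta_i\in\{0,1\}.
$$
The average of $s_\eta$ over the full group $O(n+1)$ is 1 if all parts of $\eta$ are even, and 0 otherwise [14]. The average of $s_\eta\det$ vanishes here, because this is a Schur function whose last part is 1. So the same rule holds on the component of determinant $-1$. Exactly one $\eta$ in the sum is even, whence $\langle s_\kappa(x)\rangle=1$.

Both spectra are closed under complex conjugation, so these averages determine their laws. Thus $W\bar W$ has the spectrum $x$ in distribution. By Weyl's formula, $x$ contains $\lfloor n/2\rfloor$ pairs $e^{\pm i\varphi_j}$, with density $\prod_{i<j}(\cos\varphi_i-\cos\varphi_j)^2$ times $\prod_j(1+\cos\varphi_j)$ for even $n$, or times $\prod_j\sin^2\varphi_j$ for odd $n$. For odd $n$ the remaining eigenvalue is 1. This is row CI. The sign $\epsilon_0=-1$ sends $T_j$ to $1-T_j$ and gives DIII. ∎

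Elementary cavities with $k=0$ do not transmit, and we omit them from now on.

***Mean and fluctuations of $T$—***

**Theorem 3.** *For every $G$ and all channel numbers,*
$$
\langle T\rangle=\sum_\alpha\ell_\alpha\langle T_\alpha\rangle,\qquad \operatorname{var}T=\sum_\alpha\ell_\alpha^2\operatorname{var}T_\alpha ,
$$
*with the entries of Table III. If $|G|$ is finite, then for all $x>0$*
$$
\operatorname{var}T\le\frac{|G|}{8},\qquad \operatorname{Prob}\big(|T-\langle T\rangle|\ge x\big)\le2e^{-2x^2/|G|}. \tag{6}
$$
*The constant $1/8$ cannot be lowered.*

**Table III.** Mean and variance, with multiplicities included. For even $p=q=n$ these two numbers distinguish all ten classes.

| Class | $\langle T_\alpha\rangle$ | $\operatorname{var}T_\alpha$ |
|---|---|---|
| A | $\dfrac{pq}{m}$ | $\dfrac{p^2q^2}{m^2(m^2-1)}$ |
| AI, AII | $\dfrac{pq}{m+\epsilon_0}$ | $\dfrac{2pq(p+\epsilon_0)(q+\epsilon_0)}{m(m+\epsilon_0)^2(m+3\epsilon_0)}$ |
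| D, C | $\dfrac{n(n+\epsilon_1)}{2n+\epsilon_1}$ | $\dfrac{n(n+\epsilon_1)^2}{(2n+\epsilon_1)^2(2n+3\epsilon_1)}$ |
| AIII | $n/2$ | $1/8$ |
| BDI, CII | $n/2$ | $\dfrac{n}{4(n+\epsilon_0)}$ |
| CI, DIII | $(n-\epsilon_0)/2$ | $1/4$ |

*Proof.* Put $Y=\sum_jT_j$ and $P=\sum_jT_j(1-T_j)$, so that $T_\alpha=\mu Y$. Let
$$
\xi=\sum_jT_j(1-T_j)\,\partial_{T_j}\ \ \text{for (J)},\qquad \xi=\tfrac12\sum_j\sin\varphi_j\,\partial_{\varphi_j}\ \ \text{for (F)}.
$$
In both cases $\xi Y=P$. The divergences of $\xi$ with respect to the two weights are
$$
\sum_j[a(1-T_j)-bT_j]+\beta\sum_{i<j}(1-T_i-T_j),
$$
$$
\tfrac12\sum_j\cos\varphi_j+\tfrac\beta4\sum_{i<j}(\cos\varphi_i+\cos\varphi_j).
$$
Both equal $ku-\lambda Y$, where $u=a+\beta(k-1)/2$ for (J) and $u=\lambda/2$ for (F). There are no boundary terms, since $a,b>0$. Hence
$$
\langle\xi f\rangle=\langle(\lambda Y-ku)f\rangle \tag{7}
$$
for every Lipschitz function $f$ of the coordinates.

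The choices $f=1$ and $f=Y$ give $\langle Y\rangle=ku/\lambda$ and $\lambda\operatorname{var}Y=\langle P\rangle$. For (F) each phase is uniform, so $\langle P\rangle=k/8$. For (J) we use, as in Ref. [15], Aomoto's formula
$$
\langle T_1T_2\rangle=\frac{u(u-\beta/2)}{\lambda(\lambda-\beta/2)}.
$$
Together with $\langle P\rangle=\langle Y\rangle-\langle Y^2\rangle+k(k-1)\langle T_1T_2\rangle$, it yields
$$
\operatorname{var}Y=\frac{ku(\lambda-u)(\lambda-\beta k/2)}{\lambda^2(\lambda+1)(\lambda-\beta/2)} .
$$
Substitution of Table II gives Table III.

Now let $G$ be finite. In the proof of Theorem 1, $|\alpha|\gamma_\alpha$ equals $|G|/|H|$ when $\zeta$ fixes $\rho$, and $4|G|/|H|$ when it does not. We obtain the sum rule
$$
\sum_\alpha\ell_\alpha^2\gamma_\alpha=\frac{|G|}{|H|}\sum_\rho d_\rho^2\le|G| . \tag{8}
$$
Here we used that the irreducible representations of $H$ on which phases act as themselves have $\sum d_\rho^2=|H|$. Equality holds in (8) when all of them contribute.

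Table II gives $\mu^2k/\lambda\le\gamma$ in every class, and $\mu^2k/\lambda\le\gamma/2$ outside AII, C and CII. Since $P\le k/4$, we have $\operatorname{var}T_\alpha\le\gamma/8$ outside these three classes. In AII and C, with $m\ge4$ the total number of channels, Table III gives
$$
\operatorname{var}T_\alpha\le\frac{m(m-2)^2}{8(m-1)^2(m-3)}\le\frac14=\frac\gamma8 .
$$
In CII it gives $\operatorname{var}T_\alpha\le1/2=\gamma/8$, with equality at $n=2$. With Eq. (8), this proves the variance bound and its sharpness.

Summing Eq. (7) over the independent cavities gives
$$
\big\langle(T-\langle T\rangle)f(T)\big\rangle=\langle\tau f'(T)\rangle,\qquad \tau=\sum_\alpha\frac{\ell_\alpha^2\mu_\alpha^2P_\alpha}{\lambda_\alpha}\le\frac{|G|}4 . \tag{9}
$$
Taking $f=e^{sT}$ and integrating in $s$, we find $\langle e^{s(T-\langle T\rangle)}\rangle\le e^{|G|s^2/8}$. Chernoff's inequality completes the proof. ∎

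***Wide leads—*** With many channels, the representation theory drops out of the answer. If the square of an antiunitary operator is a scalar, that scalar is $\pm1$. Define the integer
$$
\nu(G)=\sum_{\substack{g\ \text{antiunitary}\\ g^2=\pm1}}c(g)\,g^2 .
$$

**Theorem 4.** *Fix a finite $G$ as an abstract group, with its phases and signs $c$, and let $N_L=N_R=N\to\infty$. Suppose that $\operatorname{tr}h=o(N)$ for each nonscalar $h\in H$, and that $\delta\equiv\max_{h\in H}|\operatorname{tr}Zh|=o(\sqrt N)$. Then*
$$
\langle T\rangle-\frac N2=-\frac{\nu(G)}4+O\!\Big(\frac{1+\delta^2}{N}\Big),\qquad
\operatorname{var}T=\frac{|G|}{16}+O\!\Big(\frac{1+\delta^2}{N}\Big). \tag{10}
$$
*The total variation distance between $T$ and the Gaussian with the same mean and variance is $O(1/N)$.*

For a planar point group the traces in question stay bounded, because the transverse modes of a lead alternate in parity. Equation (10) extends the semiclassical rules of Ref. [8] to all finite groups.

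*Proof.* Character orthogonality gives $\dim M_\rho=2Nd_\rho/|H|+o(N)$, so every $\rho$ occurs. If $\zeta$ fixes $\rho$, then $Z$ acts on $E_\rho\otimes M_\rho$ as $z_\rho\otimes Z_\rho$, with $z_\rho$ unitary. Summing over such $\rho$,
$$
\operatorname{tr}Zh=\sum_\rho(p_\rho-q_\rho)\operatorname{tr}[z_\rho\,\rho(h)] .
$$
The functions $\operatorname{tr}[z_\rho\rho(h)]$ are orthonormal on $H$, so $|p_\rho-q_\rho|\le\delta$.

Up to the error in (10), Table III now shows that $\operatorname{var}T_\alpha=\gamma/16$, and that $\langle T_\alpha\rangle$ is a quarter of the total channel number of $\alpha$ minus $(\epsilon_0-\epsilon_1)/4$. The variance follows from equality in (8). For the mean we must show that
$$
\sum_\alpha\ell_\alpha(\epsilon_0-\epsilon_1)_\alpha=\nu(G). \tag{11}
$$

We use the Frobenius–Schur test for antiunitary operators [16]. Let $\theta'$ be antiunitary, normalize $H$, and have its square in $H$. Let $\chi_\rho$ be the character of $\rho$. Then
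$$
\iota_\rho=\frac1{|H|}\sum_{h\in H}\chi_\rho\big((\theta'h)^2\big)
$$
vanishes if $\theta'$ moves $\rho$. Otherwise it equals the square of the antiunitary operator that $\theta'$ induces on $M_\rho$.

We apply the test to $\theta'=Z\theta$, which implements $\zeta\vartheta$. The cases in the proof of Theorem 1 give the following values.

- In A, AIII, BDI and CII, $\zeta\vartheta$ moves $\rho$, so $\iota_\rho=0$.
- In AI, AII, D and C, $\iota_\rho=(Z_\rho\theta_\rho)^2=\epsilon_0-\epsilon_1$.
- In CI and DIII, both members of the orbit have $\iota_\rho=\epsilon_0=(\epsilon_0-\epsilon_1)/2$.

The left side of (11) is therefore $\sum_\rho d_\rho\iota_\rho$. Since $(Zg)^2=c(g)g^2$, this equals
$$
\frac1{|H|}\sum_{g\notin H}c(g)\sum_\rho d_\rho\chi_\rho(g^2).
$$
The inner sum is the character of the regular projective representation. It is $|H|g^2$ when $g^2$ is scalar and zero otherwise, which proves (11). If $G=H$, both sides of (11) vanish.

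For the last assertion we use Stein's bound [17]: Eq. (9) implies that the total variation distance is at most $2\langle|\tau-\langle\tau\rangle|\rangle/\operatorname{var}T$. Put $m_\rho=\dim M_\rho$. The quantity $P_\alpha$ is $\operatorname{Re}\operatorname{tr}(1-Q_\rho^2)$ times a constant not exceeding $1/8$. The matrix $Q_\rho^2$ is a product of fixed unitaries and at most eight Haar matrices, possibly inverted or conjugated. Thus $P_\alpha$ is $\sqrt{m_\rho}$-Lipschitz in the Hilbert–Schmidt metric.

In that metric the Laplacian on $U(m_\rho)$, or on a product of copies of it, has spectral gap $m_\rho$. The Poincaré inequality gives $\operatorname{var}P_\alpha\le1$. Every $\lambda_\alpha$ is of order $N$, so $\langle|\tau-\langle\tau\rangle|\rangle=O(1/N)$. ∎

***Distribution of $T$—*** The Laplace transforms $\Phi(s)=\langle e^{sY}\rangle$ for the laws (J) and (F) are known hypergeometric functions of matrix argument [18]:
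$$
\Phi_{\rm J}(s)={}_1F_1^{(2/\beta)}(u;\lambda;s1_k),\qquad
\Phi_{\rm F}(s)=e^{ks/2}\,{}_0F_1^{(2/\beta)}\big(\lambda;\tfrac{s^2}{16}1_k\big).
$$
Their Taylor coefficients obey explicit recurrences of size $k+1$ [19,20]. Theorems 1 and 2 therefore give, for every group and all channel numbers,
$$
\langle e^{sT}\rangle=\prod_\alpha\Phi_\alpha(\ell_\alpha\mu_\alpha s). \tag{12}
$$
At imaginary $s$ this yields the Fourier coefficients of the density $w(T)$, as in Ref. [21].

We next determine where and how $w$ is singular. For the standard Jacobi ensembles its piecewise structure is known [19,21]. For the folded law, Refs. [3,4,7] give the density for $k\le2$.

For $0\le j\le k$, define for the law (J)
$$
\sigma_+=(k-j)\big[a+\tfrac\beta2(k-j-1)\big],\qquad \sigma_-=j\big[b+\tfrac\beta2(j-1)\big].
$$
For (F), use the same formulas with $a=b=1/2$ and with $\beta$ replaced by $\beta/2$. Put $\sigma=\sigma_++\sigma_-$, $x_\pm=\max(\pm x,0)$, and
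$$
\omega_j(x)=\frac1{\Gamma(\sigma)}\times
\begin{cases}
(-1)^{\sigma_-}x_+^{\sigma-1},&\sigma_-\in\mathbb Z,\\
(-1)^{\sigma_+}x_-^{\sigma-1},&\sigma_-\notin\mathbb Z,\ \sigma_+\in\mathbb Z,\\
-\pi^{-1}\sin(\pi\sigma_-)\,x^{\sigma-1}\ln|x|,&\sigma_\pm\in\mathbb Z+\frac12 .
\end{cases}
$$
Powers of $x_\pm$ are taken to vanish where $x_\pm=0$.

**Theorem 5.** *In each of the ten classes the density of $Y$ is smooth except at $j=0,1,\dots,k$, and it is singular at each of these points. Near $Y=j+x$ it equals $f_0(x)+f_1(x)\omega_j(x)$, where $f_0,f_1$ are smooth and $f_1(0)=A_j>0$. For the law (F),*
$$
A_j=\binom kj\frac{2^{\sigma+\beta j(k-j)}}{(2\pi)^{k/2}}\,\frac{\Pi_j\Pi_{k-j}}{\Gamma(1+\beta k/2)},\qquad \Pi_l=\prod_{i=1}^l\Gamma(1+\beta i/2). \tag{13}
$$
*For any $G$ with $T\not\equiv0$, the density $w(T)$ is smooth away from the integers.*

*Proof.* The function $P$ vanishes only at the "corners," where each $T_i$ is 0 or 1. Let $\chi$ be smooth and vanish near the corners. Equation (7), with $f=\chi e^{isY}/P$, gives
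$$
\langle\chi e^{isY}\rangle=(is)^{-1}\langle\tilde\chi e^{isY}\rangle,\qquad \tilde\chi=(\lambda Y-ku)\chi/P-\xi(\chi/P).
$$
The function $\tilde\chi$ has the same properties as $\chi$. Iteration shows that this region contributes a smooth density.

Near a corner with $j$ eigenvalues close to 1, write $Y-j=y_+-y_-$. Here $y_+$ is the sum of the small $T_i$, and $y_-$ is the sum of the small $1-T_i$. In each of the two clusters, the weight is a homogeneous function times a smooth positive one. For (F) this holds in the coordinates $\sin(\varphi_i/2)$ and $\cos(\varphi_i/2)$, respectively.

Introduce a smooth cutoff in $y_\pm$, integrate at fixed $y_\pm$, and add the $\binom kj$ corners. The result is the measure
$$
\psi(y_+,y_-)\,\frac{y_+^{\sigma_+-1}y_-^{\sigma_--1}}{\Gamma(\sigma_+)\Gamma(\sigma_-)}\,dy_+dy_- ,
$$
with $\psi$ smooth and $\psi(0,0)\equiv A_j>0$. For (F), smoothness holds because the angular integrals are even in each radius $\sqrt{y_\pm}$. The variable of an empty cluster is omitted.

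Taylor expansion of $\psi$ shows that the Fourier transform in $y_+-y_-$ has the asymptotic series
$$
(-is)^{-\sigma_+}(is)^{-\sigma_-}\big(A_j+c_1s^{-1}+c_2s^{-2}+\cdots\big),
$$
with the same coefficients for $s\to\pm\infty$. Modulo smooth functions, the prefactor is the transform of $\omega_j$. Division by $s^l$ produces a multiple of $x^l\omega_j$. Borel's lemma provides a smooth $f_1$ with the resulting Taylor coefficients, and the remainder is smooth.

For (F), each pair of phases in different clusters contributes $2^\beta$. A cluster of $l$ phases contributes Mehta's integral [18],
$$
\int e^{-\sum\varphi_i^2/4}\prod_{i<i'}|\varphi_i-\varphi_{i'}|^\beta\,d^l\varphi=\frac{2^{l/2+\beta l(l-1)/4}(2\pi)^{l/2}\,\Pi_l}{\Gamma(1+\beta/2)^l}.
$$
Division by the normalization $(2\pi)^k\Gamma(1+\beta k/2)/\Gamma(1+\beta/2)^k$ gives (13).

The last assertion follows from Eq. (3). The weights $\ell_\alpha\mu_\alpha$ are integers, and the singular support of a convolution lies in the sum of the singular supports. ∎

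***Examples—*** First, consider the spinless structures of Ref. [3], with $N$ channels per lead. At $B=0$, UD gives two independent cavities of class AI, LR gives one of class BDI, and 4F gives two of class BDI. At $B\ne0$ they give a single cavity of class AI, D and BDI, respectively. Table III then reproduces all the means and variances of Ref. [3].

For LR at $B=0$, Theorem 5 has
$$
\sigma_-=\tfrac14 j(j+1),\qquad \sigma_+=\tfrac14(N-j)(N-j+1).
$$
The singularity at $T=j$ therefore contains a logarithm exactly when $j$ and $N-j$ are each congruent to 1 or 2 modulo 4. For $N=2$, Eq. (13) returns the term $-\pi^{-1}\ln|T-1|$ of Ref. [3]. For $N=3$ it gives $-4\sqrt2\,\pi^{-2}(T-1)\ln|T-1|$.

Second, consider LR symmetry at $B=0$ with spin-orbit scattering, where $N$ is even and includes spin. The mirror now rotates the spin and has eigenvalues $\pm i$. Both $Z$ and time reversal exchange its two eigenspaces, and $(Z\theta)^2=-1$. The class is DIII, and for every such $N$
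$$
\langle T\rangle-N/2=\tfrac12,\qquad \operatorname{var}T=\tfrac14 .
$$
For one orbital mode, $w(T)=\pi^{-1}\sqrt{T/(2-T)}$.

In this class $T=(N+\operatorname{tr}W\bar W)/2$. By Eq. (5), $\langle(\operatorname{tr}W\bar W)^l\rangle$ counts the standard tableaux with $l$ boxes and at most $N$ rows. For $l\le N$ this is the number of involutions of $l$ objects, which is the $l$th moment of a Gaussian of mean and variance 1. Thus *the first $N$ moments of $T$ are exactly Gaussian*.

The ensemble of Ref. [7] is instead CII. It arises from time reversal together with spatial inversion, which does not act on the spin. If only the product of these two operations survives, the class is C. Class CI occurs for spinless particles at $B=0$ with a four-fold rotoreflection about the current axis, in the sector where its square is $-1$.

Finally, take a spinless cavity at $B=0$ with the symmetry of a regular $2L$-gon. Attach identical leads at the centers of the sides, and connect them alternately to source and drain. Then $|G|=8L$. The $L$ mirrors that preserve the terminals cancel in $\nu(G)$ against the $L$ that exchange them, leaving the identity and the half-turn. Theorem 4 gives
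$$
\langle T\rangle-\frac N2\to-\frac{1+(-1)^L}{4},\qquad \operatorname{var}T\to\frac L2 .
$$

***Summary—*** In the invariant $S$-matrix ensemble, two-terminal transport with any symmetry group that preserves or exchanges the terminals reduces to ten solvable classes. This extends the results of Ref. [3] from three reflection symmetries to all such groups, and the description of the conductance density from one or two channels to any number. For finite groups the fluctuations are bounded by the order of the group alone. In the wide-lead limit of Theorem 4, the whole distribution of $T-N/2$ depends on just two integers, $|G|$ and $\nu(G)$.

---

[1] F. J. Dyson, J. Math. Phys. **3**, 140 (1962); **3**, 1199 (1962).

[2] H. U. Baranger and P. A. Mello, Phys. Rev. Lett. **73**, 142 (1994); R. A. Jalabert, J.-L. Pichard, and C. W. J. Beenakker, Europhys. Lett. **27**, 255 (1994); C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997); P. J. Forrester, J. Phys. A **39**, 6861 (2006).

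[3] H. U. Baranger and P. A. Mello, Phys. Rev. B **54**, R14297 (1996); arXiv:cond-mat/9607155.

[4] V. A. Gopar, M. Martínez, P. A. Mello, and H. U. Baranger, J. Phys. A **29**, 881 (1996); K. Życzkowski, Phys. Rev. E **56**, 2257 (1997).

[5] V. A. Gopar, S. Rotter, and H. Schomerus, Phys. Rev. B **73**, 165308 (2006).

[6] M. Kopp, H. Schomerus, and S. Rotter, Phys. Rev. B **78**, 075312 (2008).

[7] F. Castañeda-Ramírez and M. Martínez-Mares, arXiv:2502.20270.

[8] R. S. Whitney, H. Schomerus, and M. Kopp, Phys. Rev. E **80**, 056209 (2009); **80**, 056210 (2009).

[9] For disordered conductors see M. B. Hastings, A. D. Stone, and H. U. Baranger, Phys. Rev. B **50**, 8230 (1994).

[10] C. H. Joyner, S. Müller, and M. Sieber, J. Phys. A **45**, 205102 (2012).

[11] A. Altland and M. R. Zirnbauer, Phys. Rev. B **55**, 1142 (1997); P. Heinzner, A. Huckleberry, and M. R. Zirnbauer, Commun. Math. Phys. **257**, 725 (2005); D. S. Freed and G. W. Moore, Ann. Henri Poincaré **14**, 1927 (2013).

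[12] A. Edelman and S. Jeong, J. Math. Phys. **63**, 061705 (2022); R. Wendt, J. Funct. Anal. **180**, 31 (2001).

[13] L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains* (AMS, Providence, 1963). The integration over one row and column is also Hua's method.

[14] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995), Chaps. I and VII. For the use of such averages in counting tableaux see J. Baik and E. M. Rains, Duke Math. J. **109**, 1 (2001).

[15] K. Aomoto, SIAM J. Math. Anal. **18**, 545 (1987); D. V. Savin and H.-J. Sommers, Phys. Rev. B **73**, 081307 (2006).

[16] J. O. Dimmock and R. G. Wheeler, J. Phys. Chem. Solids **23**, 729 (1962); see also the second paper of Ref. [1].

[17] See S. Chatterjee, Probab. Theory Relat. Fields **143**, 1 (2009), which also combines this bound with a Poincaré inequality.

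[18] P. J. Forrester, *Log-Gases and Random Matrices* (Princeton, 2010), Chaps. 4 and 13.

[19] P. J. Forrester and S. Kumar, arXiv:2011.00787.

[20] P. J. Forrester and F. Wei, SIGMA **22**, 015 (2026); arXiv:2508.20797.

[21] B. A. Khoruzhenko, D. V. Savin, and H.-J. Sommers, Phys. Rev. B **80**, 125301 (2009); see also S. Kumar and A. Pandey, J. Phys. A **43**, 285101 (2010).
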